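\documentclass[aps,pre,onecolumn,notitlepage,amsmath,amssymb]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cK}{\mathcal K}
\newcommand{\cR}{\mathcal R}
\newcommand{\Dr}{\mathsf D}
\newcommand{\HS}{{\rm HS}}
\newcommand{\PM}{{\rm PM}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Proof of the orthogonal to unitary crossover in the strongly kicked quantum rotor of prime dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The quantum kicked rotor is a standard test of the random matrix description of time-reversal symmetry breaking. The evidence for that description has been numerical and semiclassical. We prove it for the $N\times N$ Floquet matrix used by Sarkar, Kothiyal and Kumar, with their parity-breaking angle $\pi/2N$. The dimension tends to infinity through the primes. The kick strength is typical in the sense of natural density, so it is taken large before $N$. Suppose that the time-reversal breaking parameter $\gamma$ satisfies $N\gamma\to0$ and $\gamma^2N^3/48\pi^2\to\Lambda\in[0,\infty]$. Then the empirical distributions of consecutive spacings and of their ratios, for a single Floquet matrix, converge to those of the Pandey--Mehta process with parameter $\Lambda$. For almost every fixed $\gamma$ the limit is the unitary one. The only available randomness is the equidistribution of the kick phases, which are not independent but occur in conjugate pairs. We eliminate these pairs one at a time and show that the remaining scattering matrix acquires an invariant distribution, while its time-reversal defect is conserved.
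\end{abstract}

\maketitle

\section{Introduction}

Random matrix theory makes a sharp prediction about quantum chaos. According to Bohigas, Giannoni and Schmit~\cite{BGS}, the levels of an individual chaotic system fluctuate like those of the Gaussian ensemble with the same symmetry. When time-reversal invariance is only weakly broken, the prediction is a one-parameter family of statistics between the orthogonal and unitary classes, found by Pandey and Mehta~\cite{PM}.

A convenient probe of these statistics is the ratio $r$ of two consecutive spacings, or $\tilde r=\min(r,1/r)$~\cite{OH,ABGR}. Sarkar, Kothiyal and Kumar~\cite{SKK} computed its law for $3\times3$ crossover matrices and fitted the result to spectra of the quantum kicked rotor. The fit presupposes that the rotor has crossover statistics, governed by $\gamma N^{3/2}$, where $\gamma$ is the symmetry-breaking parameter and $N$ is the dimension. This rests on numerical work~\cite{Izr,APP} and on the semiclassical calculation of the transition parameter by Pandey, Ramaswamy and Shukla~\cite{SP}.

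Rigorous results on the crossover use much more randomness than the rotor has. Eisley and Zhang~\cite{EZ} proved its universality for Wigner matrices, which have about $N^2$ independent entries. They also point out that the loop-equation method of Bourgade and Huang~\cite{BH} does not close in the crossover. For a fixed unitary matrix multiplied by independent random phases, Tanner~\cite{Tan} conjectured a criterion for the invariant classes. For the rotor on the infinite momentum lattice there are theorems on localization; see Ref.~\cite{SW} and its references.

In this paper we prove the whole crossover, with the exact transition parameter, for the rotor of Ref.~\cite{SKK}. The dimension is prime, the kick strength is taken large before the dimension, and a set of kick strengths of vanishing density is excluded. Two features of this model need attention. At the angle used in Ref.~\cite{SKK} the kick potential is odd, so even a random kick strength produces only $(N-1)/2$ independent phases, each accompanied by its conjugate. Moreover, rational approximations of $\pi$ can make the associated classical Markov chain mix slowly, so we cannot assume a uniform spectral gap.

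Several ideas are borrowed. Trading a parameter average for a torus average is familiar from quantum graphs~\cite{BG,Tan}, and passing from scattering matrices to levels is familiar from Ref.~\cite{DS}. The reduction map is the one Neretin studied for Haar measure~\cite{Ner}. Our transport estimate adapts Kyng and Sachdeva's analysis of randomized Gaussian elimination~\cite{KS}. Section~\ref{waves} proves a form of Berry's random wave hypothesis~\cite{Berry}, and the sampling argument of Sec.~\ref{inv} is in the spirit of Ref.~\cite{KG}.

Section~\ref{model} states the results. Section~\ref{arith} reduces the rotor to a model with paired random phases. Sections~\ref{reduce} and~\ref{est} set up and control the elimination of these phases. Section~\ref{waves} shows that the wave functions become Gaussian, and Sec.~\ref{inv} deduces invariance of the reduced matrix. Section~\ref{ident} identifies the crossover, and Sec.~\ref{sum} concludes.

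\section{Floquet model and main results}
\label{model}

Let $N=2N'+1$. The Floquet matrix of Ref.~\cite{SKK}, with kick strength $\alpha$, is
\begin{equation}
\label{floq}
\diag\big(e^{-i\alpha\cos(2\pi m/N+\theta_0)}\big)\,F,\qquad
F_{mn}=\frac1N\sum_{l=-N'}^{N'}\zeta_l\,e^{-2\pi il(m-n)/N},\qquad
\zeta_l=e^{-i(l^2/2-\gamma l)}.
\end{equation}
The \emph{levels} of an $n\times n$ unitary matrix are the real numbers $x$ for which $e^{2\pi ix/n}$ is an eigenvalue, counted with multiplicity.

Let $H_1$ and $H_2$ be independent $n\times n$ matrices from the Gaussian orthogonal and unitary ensembles, each real component of an off-diagonal entry having variance one. If $n\lambda^2\to\pi^2\Lambda<\infty$, the eigenvalues of $(\sqrt n/\pi)(H_1+\lambda H_2)$ converge to a simple stationary point process $\PM_\Lambda$ of unit density~\cite{PM}. Its correlation functions are quaternion determinants built from
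\[
\frac{\sin\pi x}{\pi x},\qquad
\frac1\pi\int_0^\pi t\sin(tx)\,e^{2\Lambda t^2}dt,\qquad
\frac1\pi\int_\pi^\infty\frac{\sin tx}{t}\,e^{-2\Lambda t^2}dt .
\]
These functions are bounded and vanish at infinity, so the process is mixing. The process $\PM_0$ is the orthogonal sine process, and we write $\PM_\infty$ for the unitary one.

Fix $m\ge2$. Let $\mathcal P_\Lambda$ be the law of the $m$ spacings that follow a typical point of $\PM_\Lambda$. Let $\mathcal P_{N,\alpha}$ be the empirical law of $m$ consecutive spacings of the single matrix~\eqref{floq}.

\begin{theorem}
\label{rotor}
Let $N\to\infty$ through the primes. Let $\theta_0=\pi/2N$, or let $\theta_0$ be any angle with $e^{2i\theta_0}\notin\mathbb Q(e^{2\pi i/N})$. Suppose that either

(i) $N\gamma\to0$ and $\gamma^2N^3/48\pi^2\to\Lambda\in[0,\infty]$, or

(ii) $\gamma$ is fixed outside a certain Lebesgue null set, and $\Lambda=\infty$.

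\noindent Then for every $\varepsilon>0$, with ${\rm dist}$ the L\'evy--Prokhorov distance,
\[
\lim_{N\to\infty}\ \limsup_{A\to\infty}\ \frac1A\,
\big|\{\alpha\in[0,A]:{\rm dist}(\mathcal P_{N,\alpha},\mathcal P_\Lambda)\ge\varepsilon\}\big|=0 .
\]
In the same sense, the empirical laws of $r$ and $\tilde r$ and the average $\langle\tilde r\rangle$ converge to those of $\PM_\Lambda$.
\end{theorem}

Thus the rotor matches the center of the Gaussian spectrum at $\sqrt n\,\lambda=\gamma N^{3/2}/\sqrt{48}$.

Theorem~\ref{rotor} follows from a statement about a general kinetic term. For arbitrary unimodular $\zeta_l$, $l\in\mathbb Z_N$, define $F$ as in Eq.~\eqref{floq} and put
\[
\mathsf a_j^\pm=\frac1N\sum_l\zeta_{l+j}\bar\zeta_{\pm l},\qquad
\mathsf b_j^\pm=\frac1N\sum_l\zeta_{l+j}\zeta_{\pm l},\qquad
\mu=\frac12\sum_l|\zeta_l-\zeta_{-l}|^2 .
\]

\begin{theorem}
\label{general}
Let $N\to\infty$ through odd integers. Suppose that $\mu/8\pi^2\to\Lambda\in[0,\infty]$ and that, for some $\kappa\in(0,1/2]$,
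\begin{equation}
\label{hyp}
\frac1N\sum_{j\ne0}\frac{|\mathsf a_j^\pm|}{1-|\mathsf a_j^\pm|}\le N^{-\kappa},\qquad
\max_j|\mathsf b_j^\pm|\le N^{-\kappa},\qquad
\max_l|\zeta_l-\zeta_{-l}|^2\le N^{-\kappa}(1+\mu).
\end{equation}
Let $D=\diag(\omega_x)$, where $\omega_1,\dots,\omega_{N'}$ are independent uniform phases, $\omega_{-x}=\bar\omega_x$ and $\omega_0=1$. Let $e^{i\vartheta}$ be a further independent uniform phase, and let $D_*$ be any deterministic diagonal unitary matrix. Then the levels of $e^{i\vartheta}DD_*F$ converge in law to $\PM_\Lambda$.
\end{theorem}

Throughout, $C$ and $c$ are positive constants that may change from line to line, and $\|\cdot\|$ is the Euclidean or operator norm. The symbol $\circ$ denotes the entrywise product, for which $\|A\circ B\|\le\|A\|\|B\|$.

\section{Arithmetic of the kicked rotor}
\label{arith}

Here we deduce Theorem~\ref{rotor} from Theorem~\ref{general}.

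\emph{Exponential sums.} Put $\beta=1/2\pi$, and let $\|\cdot\|_{\mathbb Z}$ be the distance to the nearest integer. Mahler's bound $|\pi-p/q|>q^{-42}$, $q\ge2$~\cite{Mah}, gives $\|j\beta\|_{\mathbb Z}\ge c|j|^{-\tau}$ with $\tau=41$. For any real $\xi$, the integers $j$ with $t_j:=\|(j-\xi)\beta\|_{\mathbb Z}\le t$ are therefore at least $ct^{-1/\tau}$ apart. Splitting at $t=N^{-1/2}$ gives
\begin{equation}
\label{dio}
\sum_{|j|<2N}\min\big(1,1/Nt_j\big)\le CN^{1-1/2\tau}.
\end{equation}
Each $N\mathsf b_j^\pm$ consists, up to phases, of two sums $\sum e^{-il^2+itl}$ over intervals. Weyl differencing and Eq.~\eqref{dio} give $|\mathsf b_j^\pm|^2\le CN^{-1/2\tau}$.

For $0<|j|<N/2$ let $j'=j-N\,{\rm sgn}\,j$. Take $\xi=0$ for $\mathsf a^+$ and $\xi=2\gamma$ for $\mathsf a^-$. Then $N\mathsf a_j^\pm$ consists of two geometric sums. They have $N-|j|$ and $|j|$ unimodular terms, and ratios $e^{-i(j-\xi)}$ and $e^{-i(j'-\xi)}$. Hence
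\begin{equation}
\label{abound}
\sum_{j\neq0}|\mathsf a_j^\pm|\le CN^{1-1/2\tau},\qquad 1-|\mathsf a_j^\pm|\ge c\min(1,Nt_j)^2 .
\end{equation}

Suppose that $N\xi\to0$. It remains to treat the resonant $j$, those with $Nt_j\le1/4$. Let $p$ and $p'$ be the integers nearest to $j\beta$ and $N\beta$. Since $N$ is prime and $0<p'<N$, the integer $jp'-Np$ is nonzero. Therefore
\[
N\|j\beta\|_{\mathbb Z}+|j|\,\|N\beta\|_{\mathbb Z}\ge1 .
\]
For resonant $j$ and large $N$ this gives $|j|t_{j'}\ge\frac34-\frac18-o(1)\ge\frac35$. The second geometric sum is then at most $1/2t_{j'}\le5|j|/6$, so $1-|\mathsf a_j^\pm|\ge|j|/6N$. The resonant $j$ are at least $cN^{1/\tau}$ away from each other and from $0$. They thus contribute $O(N^{-1/\tau}\log N)$ to the first expression in Eq.~\eqref{hyp}.

This covers $\mathsf a^+$ in both cases and $\mathsf a^-$ in case (i). In case (ii), the Borel--Cantelli lemma gives $t_j\ge c|j|^{-1-1/8\tau}$ for almost every $\gamma$, and Eq.~\eqref{abound} suffices.

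Finally, $|\zeta_l-\zeta_{-l}|=2|\sin\gamma l|$. Thus $\mu\sim\gamma^2N^3/6$ in case (i), and $\mu\sim N$ for fixed $\gamma\notin\pi\mathbb Z$. All of Eq.~\eqref{hyp} follows for small $\kappa$.

\emph{Kick phases.} For $\theta_0=\pi/2N$ choose $m_0$ with $4m_0+1\equiv N\pmod{2N}$. The potential is then $\pm\sin[2\pi(m-m_0)/N]$, and we may take $m_0=0$ because $F$ is circulant. For prime $N$ the nontrivial $N$th roots of unity are linearly independent over $\mathbb Q$. Hence so are the numbers $\sin(2\pi m/N)$, $1\le m\le N'$. By the Kronecker--Weyl theorem, the kick matrix equidistributes according to the law of $D$ as $A\to\infty$.

If $e^{2i\theta_0}\notin\mathbb Q(e^{2\pi i/N})$, an integer relation $\sum n_m\cos(2\pi m/N+\theta_0)=0$ forces $\sum n_me^{2\pi im/N}=0$, so all $n_m$ are equal. The kick matrix then equidistributes among the diagonal unitaries of determinant one. This law is that of $DD_*$ with an independent random $D_*$. Theorem~\ref{general} allows any sequence $D_*$, so it applies here too.

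\emph{Single matrices.} Let $\varphi$ be a bounded continuous function of $m$ spacings, and let $\varphi_j$ be its value on the spacings following the level $x_j$. For every $L>0$, the empirical mean of $\varphi$ is the $\vartheta$-average of $L^{-1}\sum_{x_j\in[0,L]}\varphi_j$. Its expected distance from $\int\varphi\,d\mathcal P_\Lambda$ is therefore at most
\[
\E\Big|\frac1L\sum_{x_j\in[0,L]}\varphi_j-\int\varphi\,d\mathcal P_\Lambda\Big|.
\]
The number of levels in $[0,L]$ is uniformly integrable, because it has mean $L$ both before and after the limit. So this expression converges to its value for $\PM_\Lambda$, which tends to zero as $L\to\infty$ by the ergodic theorem. The empirical law is continuous in the phases, and Theorem~\ref{rotor} follows. The statements on ratios use only that $\PM_\Lambda$ has no zero spacings.

\section{Closing the sites pair by pair}
\label{reduce}

We turn to Theorem~\ref{general}. Put $\sigma x=-x$. Write $D=d^2$, where $d$ has the same law as $D$, and write $D_*=d_*^2$. We study the similar matrix
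\[
U=dS_Nd,\qquad S_N=e^{i\vartheta}d_*Fd_* .
\]
Divide the sites into open ones ($o$) and closed ones ($c$). The \emph{reduction} of $U$ is the unitary matrix $U_{oo}+U_{oc}(1-U_{cc})^{-1}U_{co}$. The inverse exists almost surely because $\vartheta$ is uniform. Reductions are Schur complements and can be carried out in stages.

Close the site $0$ first, and then the pairs $\{y,\sigma y\}$ in uniformly random order. Order each pair at random as well, and label the sites so that $1,\dots,k$ are open at \emph{stage} $k$. The reduction at that stage is $U_k=dS_kd$, where $S_k$ does not involve the open phases.

We write $S=S_k$, and use a prime for the next stage. If $X$ is the pair being closed and $\Pi$ is the restriction to the other open sites, then
\begin{equation}
\label{step}
S'=\Pi(S+S\Xi S)\Pi,\qquad \Xi=(\Omega^{-1}-S_{XX})^{-1},\qquad\Omega=\diag(\omega,\bar\omega).
\end{equation}
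Here $\Xi$ is extended by zero, and $X$ and $\omega$ are uniform and independent given the past. The first step has $X=\{0\}$ and $\Omega=1$. Since $1+\Xi S_{XX}=\Xi\Omega^{-1}$ on $X$,
\begin{equation}
\label{ward}
(1+\Xi S)\Pi(1+\Xi S)^*=1+\Delta,\qquad \Delta=\Xi S+(\Xi S)^*.
\end{equation}

Put $P_{ab}=|S_{ab}|^2$, and suppose that $\max P_{ab}\le\eta$ is small. Then
\begin{equation}
\label{xi}
\Xi=\Omega+O(\sqrt\eta),\qquad
\E_\omega\Xi=\begin{pmatrix}0&S_{y,\sigma y}\\S_{\sigma y,y}&0\end{pmatrix}+O(\|S_{XX}\|^2).
\end{equation}
The block diagonal matrix $\Theta=\sum_X\E_\omega\Xi$ has norm $O(\sqrt\eta)$. It would vanish for independent phases. We will control its effect through the kernels
\[
\cK^+_{ab}=S_{ab}S_{\sigma a,\sigma b},\qquad \cK^-_{ab}=S_{ab}S_{\sigma b,\sigma a}.
\]
We also use the weights
\[
p_X(a)=\sum_{y\in X}\ \sum_{b\in\{a,\sigma a\}}(P_{yb}+P_{by}).
\]
They are at most $8\eta$, and their sums over $a$ and over $X$ are bounded.

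A family of inequalities holds \emph{typically} if the probability of a failure at some stage $k\ge k_0$ tends to zero as $N\to\infty$ and then $k_0\to\infty$. To prove such a statement we stop the process at the first failure. We may then assume all the inequalities at stage $k$ when estimating the step from $k$.

Write $\Dr V=\sum_X\E_\omega(V'-V)$, so that the conditional mean increment of $V$ is $(2/k)\Dr V$. We use three martingale facts.

(M1) Let $b_k$ be decreasing, with $b_{k/2}\le Cb_k$ and $\sum_{j\ge k}b_j/j\le Cb_k$. If $V\ge0$, $V_{N-1}\le Cb_N$ and $\Dr V\le Cb_k$, then for each $\delta>0$ typically $V\le k^\delta b_k$. This is the maximal inequality for nonnegative supermartingales, applied on dyadic ranges of $k$.

(M2) Let $V,W\ge0$ satisfy $\Dr V\le C(k^{-c}V+\sqrt{VW})$ and $\Dr W\le Ck^{-2c}V$. The decrease of the weight $k^c$ absorbs the cross term, so $\Dr(V+k^cW)\le C'k^{-c}V$. Hence $V+k^cW$ is a supermartingale up to a deterministic factor $1+O(k^{-c})$.

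(M3) Let $\mathcal Q$ be a positive definite form in dimension at most $\ell$. Suppose that at the stages in $[\ell/2,\ell]$ we add Hermitian forms $Z$ with
\[
|Z(f)|\le\Gamma_X(f)\le C\rho\,\mathcal Q(f),\qquad \sum_X\Gamma_X\le C\mathcal Q,
\]
where the $\Gamma_X$ are nonnegative forms. Then the partial sums, with conditional means subtracted, stay between $\pm\rho^{2/5}\mathcal Q$, except with probability $2\ell e^{-c\rho^{-1/5}}$.

To see (M3), take $\mathcal Q=1$, so that $Z^2\le C\rho\,\Gamma_X$. The matrix Freedman inequality~\cite{Tropp} bounds the probability of a deviation $t$ by $2\ell\exp[-t^2/(2v+2Rt/3)]$, when the increments have norm at most $R$ and the predictable quadratic variation is at most $v$. Here $R,v\le C\rho$.

\section{Transport and the time-reversal defect}
\label{est}

Identify a function $f$ on the open sites with a diagonal matrix, and let $\langle f\rangle$ be its mean. For $\tilde S=S$ (the \emph{diffuson}) and $\tilde S=S^T$ (the \emph{Cooperon}) define
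\[
Y_f=fS-\tilde Sf,\qquad \cE(f)=\tfrac12\|Y_f\|_\HS^2,\qquad \cA(f)=\sum_a|(Y_f)_{a,\sigma a}|^2 .
\]
Thus $\cE(f)=\|f\|^2-\re\sum f_aS_{ab}\overline{\tilde S_{ab}}\bar f_b$. Put
\[
\cR(v)=\|v\|^2+N^{-\kappa}\|v\|_1^2+\mu^{-1}\Big|\sum_av_a\Big|^2,\qquad
\epsilon_k=k^{-1}+(Nk)^{-\kappa/2},\qquad \mu_k=\tfrac12\|S-S^T\|_\HS^2 .
\]
For the diffuson we admit only $v$ with $\sum v_a=0$, and omit the last term of $\cR$.

\begin{proposition}
\label{apriori}
There is $c>0$ such that, for every $\delta>0$, the following hold typically:

(a) $\max P_{ab}\le k^\delta\epsilon_k$;

(b) $\|\cK^\pm\|\le k^{-c}$;

(c) $|\langle v,f\rangle|^2\le(1+k^{-c})\cR(v)\cE(f)$ for all $v$ and $f$, for the diffuson and, if $\Lambda>0$, for the Cooperon;

(d) $\|S-S^T\|^2\le k^{-c}(1+\mu)$.

\noindent If $\Lambda<\infty$, then $\mu_k\to8\pi^2\Lambda$ in probability as $N\to\infty$ and then $k\to\infty$.
\end{proposition}

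\begin{proof}
Put $\eta=k^{-\kappa/2}$. We first run the process while $\max P_{ab}\le\eta$, $\|\cK^\pm\|\le\eta^{1/3}$, and the diffuson satisfies
\begin{equation}
\label{boot}
\cA\le\rho^{1/4}\cE,\qquad |\langle v,f\rangle|^2\le(1+\rho^{1/9})\cR(v)\cE(f)
\end{equation}
with $\rho=\eta$. The choice $v=f-\langle f\rangle$ gives
\begin{equation}
\label{Pform}
\re\langle f,Pf\rangle\le k|\langle f\rangle|^2+\eta^{1/9}\|f\|^2+4N^{-\kappa}\|f\|_1^2 .
\end{equation}
Now let $0\le p\le C\eta$ be weights with bounded sum. Taking $v=\sqrt p\,u-\langle\sqrt p\,u\rangle$ and maximizing over unit vectors $u$ gives
\begin{equation}
\label{lev}
\sum_ap(a)|f_a-\langle f\rangle|^2\le C\eta\,\cE(f).
\end{equation}

\emph{Step 1: initial values.} Up to diagonal phases, the matrices $P$, $S\circ S^*$ and $\cK^\pm$ at stage $N$ are circulant, with eigenvalues $\mathsf a_j^+$, $\mathsf a_j^-$ and $\mathsf b_j^\pm$. Hence $\max P_{ab}\le2N^{-\kappa}$ and $\|\cK^\pm\|\le N^{-\kappa}$. Since $N(1-\mathsf a_0^-)=\mu$, the Cauchy--Schwarz inequality in Fourier space gives (c) with factor $1$.

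The weights $P_{a,\sigma a}$ sum to one, because $N$ is odd. For the Cooperon, $\cA(1)=2\mu/N$. Thus Eq.~\eqref{lev}, and (c) with constant $v$, give $\cA\le C\eta\,\cE$ for both forms. The closing of the site $0$ obeys the pointwise bounds of Steps 2--4, and so affects these initial estimates only by $O(\eta)$.

\emph{Step 2: one step of the forms.} Write $Y=Y_f$, $\tilde\Xi=(\Omega^{-1}-\tilde S_{XX})^{-1}$ and $\tilde\Delta=\tilde S\tilde\Xi+(\tilde S\tilde\Xi)^*$. The identity $\tilde\Xi Y\Xi=f\Xi-\tilde\Xi f$ and Eq.~\eqref{ward} give
\begin{equation}
\label{Ystep}
Y'=\Pi(1+\tilde S\tilde\Xi)Y(1+\Xi S)\Pi,\qquad
2\cE'(f)=\tr\big[(1+\tilde\Delta)Y(1+\Delta)Y^*\big].
\end{equation}
The left sides do not depend on the values of $f$ on $X$. Define
\[
\Gamma_X(f)=\sum_{y\in X}\big(\|Ye_y\|^2+\|YS^*e_y\|^2+\|Y^*e_y\|^2+\|Y^*\tilde Se_y\|^2\big).
\]
Then $\sum_X\Gamma_X=8\cE$ and $|\cE'-\cE|\le C\Gamma_X$. Replacing $\Xi$ and $\tilde\Xi$ by $\Omega$ and averaging, we find
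\begin{equation}
\label{Edrift}
\E_\omega\cE'=\cE+\re\sum_{y\in X}(YS^*)_{yy}\overline{(\tilde S^*Y)_{yy}}
+O\Big(\sqrt\eta\,\Gamma_X+\sqrt{\Gamma_X}\sum_{y\in X}|Y_{y,\sigma y}|\Big).
\end{equation}

Let $\hat f$ minimize $\cE$ among the functions equal to $f$ off $X$. We have
\[
2\,\partial\cE/\partial\bar f_y=(YS^*)_{yy}-(\tilde S^*Y)_{yy},
\]
so the middle term of Eq.~\eqref{Edrift} is nonnegative at $\hat f$. The matrix of $\cE$ is $1+O(\eta)$ on $X\times X$, and its other entries in these rows are bounded by $p_X$. Consequently
\[
\|\hat f-f\|^2+\Gamma_X(\hat f)\le C\Gamma_X(f),\qquad \Gamma_X(\hat f)\le C\sum_ap_X(a)|f_a|^2 .
\]
Splitting off the mean of $f$ and using Eq.~\eqref{lev} gives the first of the following bounds. Equations~\eqref{boot} and~\eqref{Edrift} give the second:
\begin{equation}
\label{Ebounds}
\Gamma_X(\hat f)\le C\eta\,\cE(f)+C|\langle f\rangle|^2\Gamma_X(1),\qquad
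\sum_X\E_\omega[\cE'(f)-\cE(\hat f)]\ge-C\rho^{1/8}\cE(f).
\end{equation}

Next put $z_a=(\tilde S\tilde\Xi Y+Y\Xi S+\tilde S\tilde\Xi Y\Xi S)_{a,\sigma a}$. Then $\cA'\le\cA+\mathcal B_X$, where
\[
\mathcal B_X(f)=\sum_{a\notin X}\big(2\re\,\overline{Y_{a,\sigma a}}\,z_a+|z_a|^2\big)
\]
does not depend on the values of $f$ on $X$. We have $|z_a|\le p_X(a)^{1/2}n_a$ with $\sum n_a^2\le C\Gamma_X$. Therefore
\begin{equation}
\label{Abounds}
|\mathcal B_X(f)|\le C\Gamma_X(\hat f)+C\sum_ap_X(a)|Y_{a,\sigma a}|^2,\qquad
\sum_X\E_\omega\mathcal B_X\le C\eta^{1/3}\cE .
\end{equation}
For the second bound, Eq.~\eqref{xi} shows that $\sum_X\E_\omega z_a$ equals $\sum_y\tilde S_{ay}S_{\sigma y,\sigma a}Y_{y,\sigma y}$, up to a vector of norm $C\sqrt\eta\,\|Y\|_\HS$. The kernel here is $\cK^-$ or $(\cK^+)^T$. The terms $|z_a|^2$ and the omitted terms $a\in X$ contribute $O(\sqrt\eta\,\cE)$. This second bound does not use Eq.~\eqref{boot}.

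\emph{Step 3: the kernels $\cK^\pm$.} Write $\cK^\pm=S\circ S^\pm$, with $S^+=\sigma S\sigma$ and $S^-=\sigma S^T\sigma$. The matrix $S^\pm$ obeys Eq.~\eqref{step} with $\bar\Omega$ in place of $\Omega$.

Before restriction, the increment $Z$ of $\cK^\pm$ is a bounded combination of two kinds of matrices. The linear terms have the form $\diag(S_{\cdot y})S^\pm\diag(S_{y'\cdot})$, or the same with $S$ and $S^\pm$ exchanged. The quadratic terms have rank one. The Cauchy--Schwarz inequality gives $|\langle f,Zf\rangle|\le C\sum_ap_X(a)|f_a|^2$.

In $\sum_X\E_\omega Z$ the linear terms give $(S\Theta S)\circ S^\pm$ and a similar matrix, both of norm $O(\sqrt\eta)$. The quadratic terms give $(\cK^\pm)^2+O(\sqrt\eta)$. Apply (M3) to the Hermitian and anti-Hermitian parts on each dyadic range. Restriction does not increase the norm, so typically $\|\cK^\pm\|\le C\eta^{2/5}$.

\emph{Step 4: transport.} For the diffuson $\Gamma_X(1)=0$, so $\Gamma_X(\hat f)\le C\rho\,\cE(f)$. We work modulo constants. Fix a stage $\ell$ and a small $c_0>0$. For a function $g$ on the sites open at stage $\ell$, and for $(1-c_0)\ell\le k\le\ell$, put
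\[
\mathcal M_k(g)=\cE_k(g)+\sum_{k<j\le\ell}\big[\cE_j(g)-\cE_j(\hat g)\big]\ \ge\ \cE_k(g).
\]
The sum runs over stages, and the hat refers to the pair closed at stage $j$. The increments of $\mathcal M$ are $\cE'(g)-\cE(\hat g)$.

While $\mathcal M\le2\cE_\ell$, fact (M3) with $\mathcal Q=\cE_\ell$ applies both to these increments and to $\mathcal B_X$. The total upward drift of $\mathcal M$ is at most $Cc_0\cE_\ell$, so the bound $\mathcal M\le2\cE_\ell$ persists. Outside the exceptional event of (M3), Eqs.~\eqref{Ebounds} and~\eqref{Abounds} give
\[
\mathcal M_k\ge(1-C\rho^{1/8})\cE_\ell,\qquad \cA_k\le\cA_\ell+C\rho^{1/3}\cE_\ell .
\]
Any $f$ at stage $k$ has an extension $g$ for which all the brackets vanish, obtained by successive minimization. For this extension $\cE_k(f)=\mathcal M_k(g)$. Summing the geometric series over the ranges of $k$, we recover Eq.~\eqref{boot} with the smaller errors $C\rho^{1/3}$ and $C\rho^{1/8}$.

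\emph{Step 5: size of the entries.} Fix a large integer $q$, and put
\[
J_a=\sum_bP_{ab}^q,\qquad J=\sum_aJ_a,\qquad J^\sigma=\sum_aP_{a,\sigma a}^q .
\]
We use the inequality
\[
|s+t|^{2q}\le|s|^{2q}+2q|s|^{2q-2}\re\,\bar st+C\big(|s|^{2q-2}|t|^2+|t|^{2q}\big)
\]
with $s=S_{ab}$ and $t=(S\Xi S)_{ab}$. Writing $P_{aX}=\sum_{y\in X}P_{ay}$, and similarly $P_{Xb}$, we have
\[
|t|^2\le C\sum_{y\in X}P_{ay}P_{yb}+C\eta P_{aX}P_{Xb}.
\]

Fix a row $p_b=P_{ab}$ and a small $\theta>0$. Up to $C\eta J_a$, its nonlinear terms sum to at most a constant times
\[
\sum_{y,b}p_yP_{yb}p_b^{q-1}\le\langle p^{q/2},Pp^{q/2}\rangle^{2/q}J_a^{1-2/q}
\le\theta J_a+C_\theta\,\epsilon_k^{q-1}.
\]
The first step is H\"older's inequality. The second holds for large $k$ by Eq.~\eqref{Pform} and $\|p^{q/2}\|_1^2\le J_a^{1-1/(q-1)}$.

By Young's inequality, the linear term is at most $\theta J_a+C_\theta\|e_a^TS\Theta\|^{2q}$. Jensen's inequality and Eq.~\eqref{xi} give
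\[
\sum_a\|e_a^TS\Theta\|^{2q}\le2\sum_X\|\E_\omega\Xi\|^{2q}\le C(J^\sigma+\eta J).
\]
The discarded rows of $S+S\Xi S$ are $(1+S_{XX}\Xi)S_{X\cdot}$, and they remove at least $\frac12\sum_{a\in X}J_a$. Altogether,
\[
\Dr J\le-\tfrac14J+C_1J^\sigma+Ck\epsilon_k^{q-1}.
\]

For $J^\sigma$ the linear term involves
\[
(S\Theta S)_{a,\sigma a}=\sum_y\cK^-_{ay}S_{y,\sigma y}+R_a,\qquad \sum_a|R_a|^{2q}\le C\eta J .
\]
The kernel $\cK^-$ is a contraction on $\ell^\infty$. By interpolation its norm on $\ell^{2q}$ is at most $\|\cK^-\|^{1/q}$, which is small. For the nonlinear terms, Jensen's inequality gives $(\sum_XP_{aX}P_{X,\sigma a})^q\le C\eta J_a$. The discarded entries are $S_{y,\sigma y}+O(\|S_{XX}\|^2)$. Young's inequality now gives
\[
\Dr J^\sigma\le-\tfrac14J^\sigma+C\eta J .
\]

Hence $\Dr(J+4C_1J^\sigma)\le Ck\epsilon_k^{q-1}$ for large $k$. By (M1), typically $\max P_{ab}^q\le k^2\epsilon_k^{q-1}\le k^3\epsilon_k^q$. This proves (a). Each stopping condition has now been improved, so (b) and the diffuson part of (c) follow too.

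\emph{Step 6: the defect.} Take the Cooperon and $f=1$, so that $Y=S-S^T$ and $\cE(1)=\mu_k$. Now $(YS^*)_{yy}=-(\tilde S^*Y)_{yy}$, so the middle term of Eq.~\eqref{Edrift} is nonpositive. By Eq.~\eqref{Abounds}, fact (M2) applies to $\cE(1)$ and $\cA(1)$. For the stopped process,
\begin{equation}
\label{muup}
\E\mu_k\le(1+Ck^{-c})\mu .
\end{equation}

Fix a very small $s>0$. If $k^s<1+\mu$, then trivially $\|Y\|^2\le4k^{-s}(1+\mu)$. In the remaining range, the maximal inequality shows that typically $\mu_k\le k^{2s}$. There we consider
\[
w_a=(YY^*)_{aa},\qquad W=\sum_aw_a^2,\qquad R=\tr(YY^*)^2 .
\]
Initially $W\le R\le CN^{2s-\kappa}$. Unitarity gives $\Gamma_X(1)=4w_X$, where $w_X=\sum_{y\in X}w_y$.

By Eq.~\eqref{Ystep}, the increment of $w$ is the real part of the diagonal of
\[
Y\Delta Y^*+2\tilde S\tilde\Xi YY^*+2\tilde S\tilde\Xi Y\Delta Y^*
+\tilde S\tilde\Xi Y(1+\Delta)Y^*(\tilde S\tilde\Xi)^* .
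\]
Each term contains an entry of $S$ or $Y$, of size $O(\sqrt\eta)$. So the squares of the increments, summed over $a$ and $X$, are $O(\eta(1+\mu_k)^2)$. Summed over $X$, the means of the first two terms and the absolute value of the third are vectors of norm $O(\sqrt\eta\,\mu_k)$. The fourth term is at most $C\sum_{y\in X}P_{ya}w_y+C\eta\,p_X(a)w_X$. With Eq.~\eqref{Pform} this gives
\[
\Dr W\le Ck^{-c}(1+\mu_k)^2 .
\]

Next expand $R'=\tr[(1+\tilde\Delta)Y(1+\Delta)Y^*]^2$. The terms with a single $\Delta$ or $\tilde\Delta$ contribute $O(\sqrt\eta\,R)$ to $\Dr R$. In every higher term, at least three factors $Y$ or $Y^*$ stand next to a $\Delta$ or $\tilde\Delta$, so the term is $O(w_X^{3/2}\|Y\|)$. Thus
\[
\Dr R\le C\big(\sqrt\eta\,\mu_k^2+\mu_k\sqrt W\big).
\]
For $s$ small enough, two applications of (M1) give $R\le k^{-2s}$ typically. This proves (d).

Suppose that $\Lambda>0$, and stop the process also when the Cooperon violates Eq.~\eqref{boot} with $\rho=k^{-s}$. Until then Eq.~\eqref{lev} holds for the Cooperon, and
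\[
|\langle f\rangle|^2\le2(k^{-1}+N^{-\kappa}+\mu^{-1})\cE(f),\qquad
\Gamma_X(1)\le C\min\{1,k^{-s}(1+\mu)\}.
\]
Hence $\Gamma_X(\hat f)\le C\rho\,\cE(f)$. Step 4 applies, now without factoring out the constants, and proves (c).

Finally let $\Lambda<\infty$. If $\Lambda>0$, then (c) with $v=f=1$ gives $\mu_k\ge(1-o(1))\mu$. Together with Eq.~\eqref{muup} this proves the last assertion. If $\Lambda=0$, Eq.~\eqref{muup} alone proves it.
\end{proof}

Let $\mathcal G_k$ be the event that (a)--(d) and Eq.~\eqref{Pform} hold at all stages $\ge k$, for a given small $\delta$. Then $\beta_k:=\limsup_N\mathbb P(\mathcal G_k^c)$ tends to zero as $k\to\infty$.

\section{Gaussian wave functions}
\label{waves}

At stage $k$ define
\[
G=(1-U_{cc})^{-1},\qquad L=GU_{co}\,d^{-1},\qquad M=d^{-1}U_{oc}\,G .
\]
The columns of $L$ are the waves produced on the closed sites by unit incoming amplitudes. The same waves are determined by their outgoing amplitudes, which gives $M=SL^*$. On sites that are already closed, a step acts by
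\begin{equation}
\label{Lstep}
L'=L(1+\Xi S)\Pi,\qquad M'=\Pi(1+S\Xi)M,\qquad G'=G+L\Xi M .
\end{equation}
Let $L_x$ be the row of $L$ with label $x$, and let $M_x$ be the corresponding column of $M$.

\begin{lemma}
\label{rows}
For large $k$ and all labels $x,x'>k$, uniformly in $N$,
\[
\E\,1_{\mathcal G_k}\|L_x\|^4\le C,\qquad \E\,1_{\mathcal G_k}|G_{xx'}-\delta_{xx'}|^2\le Ck^{-c}.
\]
\end{lemma}

\begin{proof}
Put $V=\|L_x\|^4$ and $W=\sum_a|L_{xa}|^4$. When $x$ is closed, $L_x$ is a row of $\Xi S\Pi$ up to a phase, so $V\le C$ and $W\le C\eta$. Afterwards Eq.~\eqref{ward} gives $\Dr V\le C(\sqrt\eta\,V+\sqrt{VW})$. With $p_a=|L_{xa}|^2$, the expansion of Step 5 for $q=2$ gives
\[
\Dr W\le C\big(\sqrt\eta\,V+\langle p,Pp\rangle\big)\le Ck^{-2c}V .
\]
By (M2), the stopped process has $\E V\le C$ and $\E W\le Ck^{-c}$. The same holds for the quantities $\tilde V$ and $\tilde W$ formed from $M_{x'}$.

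Put $g=|G_{xx'}-\delta_{xx'}|^2$. When the later of the two sites is closed, $g\le C(\eta+W^{1/2}+\tilde W^{1/2})$, with $W$ and $\tilde W$ taken just before that step (and omitted for a site not yet closed). Afterwards Eq.~\eqref{Lstep} gives
\[
\Dr g\le C\sqrt\eta\,(g+V+\tilde V)+C(W+\tilde W).
\]
Summing over the stages finishes the proof.
\end{proof}

Fix $h$ closed pairs, by their labels, and call their union $H$. For the rest of this section we restrict $L$ and $M$ to $H$.

Let $T$ be a $p$-linear form on $\mathbb C^H$, each of whose slots is declared \emph{plain} or \emph{conjugate}. Let $|T|_k^2$ be the sum of $|T|^2$ over all ways of filling the plain slots with columns of $L$ and the conjugate slots with columns of $\bar L$.

A \emph{partial trace} of $T$ contracts some disjoint pairs of slots, possibly none, with the identity matrix. If $\Lambda=\infty$ we allow only pairs of opposite kinds. Let $\tau(T)$ be the largest Hilbert--Schmidt norm of a partial trace.

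\begin{lemma}
\label{tensor}
For $\delta=\delta(p)$ small, $k\ge k(p)$ and every $\varepsilon>0$,
\[
\limsup_{N\to\infty}\mathbb P(|T|_k>\varepsilon)\le C_p\,\varepsilon^{-2}\tau(T)^2+\beta_k ,
\]
where $C_p$ does not depend on $h$ or $T$.
\end{lemma}

\begin{proof}
The closed pairs are exchangeable, so we may take $H=\{n+1,\dots,n+2h\}$ with $n$ as large as we like. We fix $n$, let $N$ be large, and follow the stages from $n$ downwards. On $\mathcal G_k$ we then have $|S_{ab}|\le k^{-1/2+\delta}$. Below, $c$ does not depend on $\delta$. Put
\[
u_a=\sqrt k\,Le_a,\qquad v_a=\sqrt k\,M^Te_a,\qquad \Sigma=LL^*,\qquad\Psi=L\bar M ,
\]
and note that $\bar v_a=\sqrt k\,LS^*e_a$.

\emph{Patterns.} A pattern treats the slots of $T$ in three ways.
\begin{itemize}
\item Some pairs of slots are contracted. Opposite kinds are contracted with $\Sigma$. Equal kinds, allowed only if $\Lambda<\infty$, are contracted with $\Psi$ or $\bar\Psi$.
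\item Some slots are \emph{explicit}. They hold $u_a$ or $\bar v_a$ if plain, and $\bar u_a$ or $v_a$ if conjugate. The pattern records which of the sites $a$ are equal or related by $\sigma$. Explicit slots whose sites lie in the same pair form a \emph{block}.
\item The remaining slots are \emph{free}.
\end{itemize}
The squared norm of the resulting tensor is formed over the free slots as in $|T|_k^2$, that is, by contracting it with its conjugate through $\Sigma$. Average this squared norm over the assignments of distinct open pairs, in either order, to the blocks. The \emph{value} of the pattern is the expectation of this average on $\mathcal G_k$.

By averaging over its site, a block of size one can be replaced by a free slot at the cost of a constant factor. So it is enough to track patterns without such blocks.

Call $u,v$ holomorphic and $\bar u,\bar v$ antiholomorphic. A block of size two is \emph{resonant} if it has opposite types at the same site, or equal types at the sites $a$ and $\sigma a$. Give a block of size $b$ the weight $4(b-1)$, except that a nonresonant block of size two has weight $5$. Let $\nu_j(k)$ be the sum of the values of the tracked patterns of total weight $j$, and let $\nu_*=\sum_j\nu_j$.

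\emph{Negligible terms.} Expand a squared norm at stage $k-2$ using Eq.~\eqref{Lstep}. The change of normalization gives a factor $1-2/k$ for each explicit slot. There are three kinds of increments.

An increment of an explicit vector replaces it by a vector of the same type at a site of $X$, with a coefficient $O(k^{-1/2+\delta})$.

The increment of $\Sigma$ is $L\Xi M+(L\Xi M)^*$. It inserts two explicit vectors, with a coefficient $O(k^{-1})$.

When $\Lambda<\infty$ we also need
\[
\Psi'-\Psi=L\big[\Xi S+\bar S\bar\Xi+\Xi(S\bar S-1)\bar\Xi\big]\bar M .
\]
By (d), the last term inserts two explicit vectors with a coefficient $O(k^{-1-c})$. In the other two terms,
\[
L\bar Se_y=k^{-1/2}\bar v_y+Lb,\qquad (S\bar M)^Te_y=k^{-1/2}u_y+Lb',\qquad \|b\|,\|b'\|\le Ck^{-c}.
\]
A slot holding $Lb$ is bounded by $\|b\|$ times a free slot. These terms therefore have size $O(k^{-1/2-c})$.

If a term of the expansion is linear in $\Xi$ or $\bar\Xi$, the average over $\omega$ gains a further factor $k^{-1/2+\delta}$, by Eq.~\eqref{xi}. The pair $X$ and the pairs carrying the blocks are jointly uniform among distinct pairs. So the Cauchy--Schwarz inequality bounds each term by its coefficient times $C\nu_*$. For small $\delta$, every term containing an increment is thus $O(k^{-1-c}\nu_*)$, except those with one or two increments of explicit vectors and no other increment.

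\emph{Remaining terms.} These have coefficients $O(k^{-1+2\delta})$. Moving a single slot of a tensor to $X$ lowers its weight. Suppose that two slots of the same tensor move. We may replace $\Xi$ by $\Omega$, and then the average over $\omega$ vanishes unless the new block is resonant. The new block has weight $4$. The old blocks lose at least $5$, unless the two slots already formed a resonant block.

In that last case, let $t(a)$ be the tensor with this block at the site $a$. We may complete the sums to all open sites, since this adds only a fraction $O(1/k)$ of the terms. The contribution becomes
\[
\frac4{k^2}\re\sum_{a,y}\langle t(a),\mathcal N_{ay}\,t(y)\rangle ,
\]
where $\mathcal N$ is $P$, $S\circ S^*$ or $\cK^\pm$, up to transposition and conjugation.
\begin{itemize}
\item For $\cK^\pm$ the contribution is $O(k^{-1-c}\nu_*)$, by (b).
\item For $P$, Eq.~\eqref{Pform} bounds it above by $(4/k)\|\langle t\rangle\|^2$ plus the same error. The mean $\langle t\rangle$ is a contraction with $\Sigma$, and has lower weight.
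\item For $S\circ S^*$ and $\Lambda<\infty$, we have $\|S\circ S^*-P\|\le\|S-S^T\|$. The previous bound applies, with $\Psi$ in place of $\Sigma$.
\item For $S\circ S^*$ and $\Lambda=\infty$, part (c) gives $S\circ S^*\le2k^{-c}$ for large $N$. The contribution is at most $Ck^{-1-c}\nu_*$.
\end{itemize}
After Young's inequality we obtain
\begin{align*}
\nu_0(k-2)&\le\nu_0+Ck^{-1-c}\nu_*,\\
\nu_j(k-2)&\le(1-k^{-1})\nu_j+Ck^{-1+4\delta}\sum_{i<j}\nu_i+Ck^{-1-c}\nu_*\qquad(0<j\le4p).
\end{align*}
For small $\delta$, the sum $\Phi(k)=\sum_jk^{-5\delta j}\nu_j(k)$ therefore satisfies $\Phi(k-2)\le(1+Ck^{-1-\delta})\Phi(k)$. Hence $\Phi(k)\le C_p\Phi(n)$.

\emph{Initial values.} Let $S$ now denote $S_{n+2h}$. At stage $n$, as $n\to\infty$,
\[
L=d_H(1+o(1))S_{Ho},\qquad M=S_{oH}(1+o(1))d_H .
\]
So $\Sigma=1+o(1)$ and, if $\Lambda<\infty$, also $\Psi=1+o(1)$ by (d). Thus $\nu_0(n)\le C_p\tau(T)^2+o(1)$.

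Explicit vectors have entries $O(n^\delta)$, and a pattern of weight $j$ contains at most $j/2$ of them. Hence $\nu_j(n)=O(n^{\delta j})$, and the terms $j>0$ of $\Phi(n)$ vanish as $n\to\infty$. The pattern with all slots free has value $\E1_{\mathcal G_k}|T|_k^2$, so Markov's inequality proves the lemma.
\end{proof}

\section{Invariance of the reduced matrix}
\label{inv}

Let $K=i(1+U)(1-U)^{-1}$, with the sites in their random labeling. By the Schur complement formula, its upper left $k\times k$ corner $K_k$ is the Cayley transform of $U_k$. From now on we write $L$ for $Ld$, which does not affect Lemmas~\ref{rows} and~\ref{tensor}. Block inversion gives
\begin{equation}
\label{decomp}
K_{co}=L(K_k+i),\qquad K_{cc}=LK_kL^*+i(G-G^*).
\end{equation}

For a unit vector $v$, the quantity $\langle v,Kv\rangle$ extends from the circle $e^{i\vartheta}$ to a holomorphic map of the disk into the upper half-plane, with value $i$ at the origin. It therefore has the standard Cauchy law, and the entries of $K$ are tight. The levels of $U$ are stationary with unit density, so they are tight too.

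Pass to a subsequence along which the array $(K_{ab})_{a,b\ge1}$ converges in law and the levels converge to a stationary process $\mathcal X$. We must show that $\mathcal X=\PM_\Lambda$. The matrices $U_k$, the rows $L_x$ and the entries of $G-G^*$ are continuous functions of the array, and we keep these symbols for their limits.

\begin{lemma}
\label{invariance}
Let $n$ be even. If $\Lambda<\infty$, the limiting $U_n$ has the same law as $VU_nV^T$ for every $V\in SU(n)$. If $\Lambda=\infty$, it has the same law as $VU_n$.
\end{lemma}

\begin{proof}
Index $H$ by $(i,e)$, with $i\le h$ and $e\in\{1,2\}$. Put $T_2(\psi,\psi')=(2h)^{-1}\sum_{x\in H}\psi_x\psi'_x$. For fixed $e_1,\dots,e_p$, consider the deviation from Wick's rule,
\[
T(\psi^1,\dots,\psi^p)=\frac1h\sum_{i=1}^h\prod_{j=1}^p\psi^j_{i,e_j}
-\sum_{\rm pairings}\ \prod_{\{j,j'\}}\delta_{e_je_{j'}}T_2(\psi^j,\psi^{j'}).
\]
A partial trace is computed by putting one standard real Gaussian vector into each contracted pair of slots and averaging. Its Hilbert--Schmidt norm is the $L^2$ norm obtained with independent Gaussian vectors in the other slots. On any such Gaussian inputs, $T$ is $O(h^{-1/2})$ in $L^2$, because it is a polynomial in empirical means that vanishes at their expectations. Thus $\tau(T)=O(h^{-1/2})$.

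At a fixed stage $k'$, the rows with labels above $k$ are those of stage $k>k'$ times a matrix that depends only on $K_k$. In Lemma~\ref{tensor} let $h\to\infty$ and then $k\to\infty$. It follows that, in the limiting array, $|T|_{k'}\to0$ in probability as $h\to\infty$. In the same way, Lemma~\ref{rows} shows that the empirical second moments of the rows are tight.

Now fix $k$. By de Finetti's theorem, the pairs of rows $(L_x,L_{\sigma x})$ are independent and identically distributed given $K_k$ and their limiting empirical measure. By the preceding paragraph and the law of large numbers, this measure has finite moments that obey Wick's rule, with independent and identically distributed components. So the rows $L_x$ are conditionally independent copies of one centered Gaussian vector.

If $\Lambda=\infty$, we also apply Lemma~\ref{tensor} to $T_2$ with two plain slots. No contraction is allowed, so $\tau(T_2)=(2h)^{-1/2}$. In this case the Gaussian vector is circularly symmetric.

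Let $A=\{k+1,\dots,k+n\}$. The law of $L_AK_kL_A^*$ is thus invariant under conjugation by $O(n)$, and by $U(n)$ if $\Lambda=\infty$. The matrix $K_{AA}$ has the law of $K_n$. By Eq.~\eqref{decomp} and Lemma~\ref{rows}, it differs from $L_AK_kL_A^*$ by a term that vanishes in probability as $k\to\infty$. Hence $U_n$ has the same conjugation invariance.

By construction, the law of $U_n$ is also invariant under $U_n\mapsto d_tU_nd_t$, where $d_t=\diag(e^{it},e^{-it},1,\dots,1)$. The orthogonal conjugates of $\diag(1,-1,0,\dots,0)$ span the real traceless symmetric matrices. So $SO(n)$ and the $d_t$ generate $SU(n)$, which proves the first claim.

If $\Lambda=\infty$, combining this with conjugation by $d_t$ gives invariance under left multiplication by $d_t^2$. The same then holds for all unitary conjugates of $d_t^2$, and these generate $SU(n)$.
\end{proof}

\begin{lemma}
\label{sampling}
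The levels of the limiting $U_n$ converge in law to $\mathcal X$ as $n\to\infty$.
\end{lemma}

\begin{proof}
We work at finite $N$, with $k<n\le N$, and put $Q_n=n^{-1}\sum_{k<x\le n}L_x^*L_x$. By Lemma~\ref{rows}, the last term of Eq.~\eqref{decomp} contributes to $K_n/n$ a matrix whose squared Hilbert--Schmidt norm has expectation at most $Ck^{-c}$ on $\mathcal G_k$. On the same event and for fixed $k$, the first $k$ rows and columns contribute $O(n^{-1/2})$ in probability. The remaining matrix has the same nonzero eigenvalues as $Q_n^{1/2}K_kQ_n^{1/2}$.

Given the unordered closed pairs, $Q_n$ is a mean over a sample without replacement, up to a factor $1-k/n$. By Lemma~\ref{rows}, we have $N^{-1}\sum_x\|L_x\|^4\le B$ except with probability $C/B+\mathbb P(\mathcal G_k^c)$. On this event, Chebyshev's inequality shows that $Q_n-Q_N\to0$ in probability as $N\to\infty$ and then $n\to\infty$.

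Now let $k\to\infty$ and use Weyl's inequality. For each $j$, the $j$th largest eigenvalues of $K_n/n$ and $K_N/N$ differ by a quantity that tends to zero in probability, and so do the $j$th smallest.

A level $x$ of $U_n$ corresponds to the eigenvalue $-n^{-1}\cot(\pi x/n)$ of $K_n/n$, which tends to $-1/\pi x$. The stationary process $\mathcal X$ has no point at $0$ almost surely, so the lemma follows.
\end{proof}

Replace $U_n$ by $e^{2\pi it/n}U_n$, with $t$ independent and uniform on $[0,2]$. This shifts the levels by $t$, so they still converge to the stationary process $\mathcal X$. It also enlarges the group in Lemma~\ref{invariance} to $U(n)$.

If $\Lambda=\infty$, the new matrix is Haar distributed, and $\mathcal X=\PM_\infty$. If $\Lambda<\infty$, Proposition~\ref{apriori} shows that it satisfies the hypotheses of the next proposition, which completes the proof of Theorem~\ref{general}.

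\section{Identification of the crossover}
\label{ident}

\begin{proposition}
Let $U_n$ be a random unitary matrix with the same law as $VU_nV^T$ for all $V\in U(n)$. Suppose that, in probability,
\[
\|U_n-U_n^T\|\to0,\qquad \tfrac12\|U_n-U_n^T\|_\HS^2\to8\pi^2\Lambda<\infty .
\]
Then the levels of $U_n$ converge in law to $\PM_\Lambda$.
\end{proposition}

\begin{proof}
\emph{Normal form.} The Takagi factorization of $U_n+U_n^T$ gives $U_n=V_0RV_0^T$ with $R=R_0+R_1$. Here $R_0$ is positive diagonal, with probability tending to one, and $R_1$ is antisymmetric. Both $R_0+R_1$ and $R_0-R_1$ are unitary, so
\[
(R_1+R_1^*)R_0+R_0(R_1+R_1^*)=0 .
\]
This forces $R_1^*=-R_1$. Hence $R$ is real orthogonal and close to the identity.

By invariance, $U_n$ has the spectrum of $V^TVR$, where $V^TV$ is an independent matrix from the circular orthogonal ensemble. Diagonalizing $V^TV$, we may replace $U_n$ by
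\[
\diag(e^{2\pi ix_j/n})\,(1+i\pi B/n)(1-i\pi B/n)^{-1}.
\]
The $x_j$ are the levels of that ensemble, labeled by increasing modulus. The matrix $B$ is Hermitian, purely imaginary, invariant under $O(n)$ and independent of the $x_j$. It satisfies $\|B\|/n\to0$ and $\|B\|_\HS^2/n^2\to\Lambda$.

Put $\chi(x)=(\pi/n)\cot(\pi x/n)$, $y_j(z)=\chi(x_j-z)$ and $Z(y)=\det[1+\diag(y)B]$. The levels $\tilde x_j$ of $U_n$ then satisfy
\begin{equation}
\label{herg}
\sum_{j=1}^n\chi(\tilde x_j-z)=\sum_{j=1}^ny_j(z)-\partial_z\log Z(y(z)).
\end{equation}
The Gaussian model that defines $\PM_\Lambda$ has the form $\diag(x_j)+B$, where $B$ has the same listed properties. It obeys Eq.~\eqref{herg} with $\chi(x)=1/x$. We show that the right side has the same limit in the two models.

\emph{Unperturbed levels.} In both models the $x_j$ converge to $\PM_0$. The number of them in $[0,t]$ differs from its uniform or semicircular prediction by $O(\log(2+|t|))$ in mean square, uniformly in $n$ (Ref.~\cite{NV}, Theorems 1 and 7). Both predicted densities are even, so summation by parts controls the distant points.

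Along a subsequence we may therefore assume the following almost surely, locally uniformly in the upper half-plane. The vector $y(z)$ converges in $\ell^2$ to $((x_j-z)^{-1})_j$, formed from $\PM_0$. Its sum converges to the principal value of $\sum_j(x_j-z)^{-1}$. As ${\rm Im}\,z\to\infty$ with $|\re z|\le1$, these two limits tend to $0$ and $i\pi$. We may also assume that the limits for $B$ hold almost surely. We now condition on the $x_j$ and on the spectrum of $B$.

\emph{The determinant.} Write $Z=\sum_rZ_r$, where $Z_r(y)=\sum_{|I|=r}y_I\det B_I$, $y_I=\prod_{j\in I}y_j$, and $r$ is even. Put $B=iA$. Averaging over the principal minors gives
\[
\E\,{\rm Pf}(A_I)^2\le\binom nr^{-1}\frac{(\|A\|_\HS^2/2)^{r/2}}{(r/2)!}\le(Cr)^{r/2}.
\]
Let $g$ be an $n\times r$ standard real Gaussian matrix. Then ${\rm Pf}(g^TAg)$ is a polynomial of degree $r$ in $g$. It has the law of ${\rm Pf}(A_I)$ times the independent factor $\det(g^Tg)^{1/2}$. Gaussian hypercontractivity therefore gives
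\[
\E(\det B_I)^2\le9^r\big[\E\,{\rm Pf}(A_I)^2\big]^2\le(Cr)^r .
\]

The expectation $m_{r,l}=\E\det B_I\det B_J$ depends only on $r$ and $l=|I\cap J|$. Thus
\[
\E Z_r(y)\overline{Z_r(y')}=\sum_{l=0}^rm_{r,l}\,[s^{r-l}t^{r-l}u^l]\prod_j(1+sy_j+t\bar y'_j+uy_j\bar y'_j),
\]
where the square bracket extracts a coefficient. Restrict $y$ and $y'$ to the set $\mathcal Y=\{\|y\|\le\varepsilon_0,\ |\sum y_j|\le4\}$. For $|s|=|t|=|u|^{1/2}=\varrho$, the product is at most $\exp(8\varrho+C\varepsilon_0^2\varrho^2)$. Take $\varrho=C_0\sqrt r$ with $C_0$ large, and then take $\varepsilon_0$ small. Cauchy's estimate gives $\E|Z_r|^2\le C2^{-r}$.

For fixed $r$, the extracted coefficients are fixed polynomials in the power sums $\sum_jy_j^a(\bar y'_j)^b$. These sums are Lipschitz on $\mathcal Y$ for the norm $\|y\|+|\sum y_j|$. Hence $y\mapsto Z(y)\in L^2$ is bounded and uniformly continuous on $\mathcal Y$ in this norm, uniformly in $n$.

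\emph{Conclusion.} For $|\re z|<1$ and large ${\rm Im}\,z$, the vectors $y(z)$ lie well inside $\mathcal Y$ when $n$ is large. They can be approximated in the above norm by a fixed, finitely supported vector: truncate, and spread the missing part of the sum over many coordinates. At such a vector, $Z$ is a polynomial in a fixed corner of $B$.

That corner converges to a matrix whose entries above the diagonal are independent imaginary Gaussians of variance $\Lambda$. This follows from Lindeberg's theorem applied to $g^TAg/n$, with $A$ in block diagonal form, since $g^Tg/n\to1$.

The holomorphic functions $Z(y(z))$ are therefore tight on this half-strip, and they have the same limit law in both models. The limit is almost surely not identically zero. Indeed, for large ${\rm Im}\,z$ the vector $y(z)$ is close to the constant vector $i\pi/n$, at which $Z=\det(1+i\pi B/n)\ge1$.

After a Skorokhod coupling, Eq.~\eqref{herg} thus converges on an open set. Its left side maps the upper half-plane into itself, so by Vitali's theorem it converges on the whole half-plane. The associated counting measures then converge vaguely. Their limit has the same law in the two models, and so it is $\PM_\Lambda$.
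\end{proof}

\section{Summary and Outlook}
\label{sum}

We have proved that the kicked rotor of Ref.~\cite{SKK} follows the Pandey--Mehta crossover, with $\Lambda=\gamma^2N^3/48\pi^2$ when $N\gamma\to0$. The result holds for individual Floquet matrices of large prime dimension, for all kick strengths outside a set whose upper density tends to zero. The transition parameter has a simple origin. It is $\|S-S^T\|_\HS^2/16\pi^2$, and this quantity is asymptotically conserved when sites are closed.

The proof takes the kick strength to infinity first and gives no rate. It therefore says nothing about a particular value such as $\alpha=20000$. Some lower bound on $\alpha$ is expected to be necessary, since deviations are seen numerically when $\alpha^2/N$ is moderate~\cite{APP}. Reaching kick strengths polynomial in $N$ would require a substitute for equidistribution on the torus of phases. We have also not treated the mean of the unbounded ratio $r$, or composite dimensions, where the kick phases satisfy further relations.

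\end{document}
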